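\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{stat}{Statement}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\df}{\triangleq}
\newcommand{\res}[2]{(#1\,|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the gain from a non-decomposable set of smooth disturbances\\ in the retention problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent UDC 517.977

\begin{abstract}
The retention problem is studied for a Lipschitz control system on a finite time interval, with a convex compact set of disturbance values. Bounds $|v^{(k)}|\le M_k$ on the derivatives make the set of disturbances non-decomposable. Suppose that a quasistrategy maintains a constraint against this set. We estimate how much the constraint must be relaxed so that it can be maintained against all measurable disturbances. The exact worst-case order is $\min\{1,a^{1/3}+H^{1/2}\}$, where $a=\sup_kM_k^{-1/k}\in(0,\infty)$ and $H$ is the Denjoy--Carleman sum of $M$. One system with a quadratic right-hand side attains this order for all $M$. Exact orders are also found for systems in which control and disturbance enter separately. For balls of a Gevrey space the general law changes at Gevrey index~$3$.
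\end{abstract}

\noindent\textbf{Keywords:} retention problem, non-decomposable set of disturbances, quasistrategy, Denjoy--Carleman class, lower bound.

\section*{Introduction}

Serkov \cite{Ser19} extended the method of programmed iterations \cite{Che76} to retention problems whose admissible disturbances cannot be glued together. His examples of such non-decomposable sets are the continuous and the constant disturbances. His theorem describes solvability in quasistrategies exactly. We ask how far this solvability can exceed the classical one \cite{KS74}, in which every measurable disturbance is allowed.

We answer the question for ordinary differential systems and arbitrary bounds $|v^{(k)}|\le M_k$. The \emph{gain} is the distance by which a constraint may have to be relaxed when the bounds are dropped. It is governed by two times:
\begin{equation}\label{aH}
a\df b_1,\qquad H\df\sum_{k\ge1}b_k,\qquad\text{where}\quad b_k\df\sup_{j\ge k}M_j^{-1/j}.
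\end{equation}
Up to constants, $a$ is the time a disturbance needs to change its value appreciably, and $H$ is the time for which it can be forecast from its past. The gain is at most a constant times $\min\{1,\varphi\}$, where $\varphi$ depends on the type of the system:
\begin{equation}\label{table}
\begin{array}{l|l|l}
\text{type}&\text{right-hand side}&\varphi\\ \hline
\text{general}&f(x,u,v)&a^{1/3}+H^{1/2}\\
\text{affine}&f\text{ is affine in }v&H^{1/2}\\
\text{separated}&f_1(x,u)+f_2(x,v)&a^{1/2}+H\\
\text{additive}&\text{separated and affine}&H
\end{array}
\end{equation}
The main result, Theorem~\ref{lower}, is that each row is attained by one fixed system. For the affine row this is proved only when $H\ge54a\log_2(2+1/H)$; for the other three rows it is proved for all $M$ with $0<a<\infty$. Also, a Denjoy--Carleman class gives zero gain in every system if and only if it is not quasi-analytic. The two examples of \cite{Ser19} lie on opposite sides of this threshold.

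The closest earlier work is that of Barron, Evans and Jensen \cite{BEJ84}, in which values of games with Lipschitz controls converge to the classical values as the Lipschitz constant grows. We know of no earlier estimate that accounts for higher derivatives. The exponent $1/3$ is familiar from homogenization of Hamilton--Jacobi equations \cite{CDI01}; see \cite[Remark 4.4]{LWZ26} for recent work on that rate. Other functional constraints on the disturbance have also been studied: finite sets in \cite{GS21}, and compact sets unknown to the controller in \cite{Kry91,Ser14}.

The upper bounds use control with a guide and extremal shift \cite{KS74}. The forecast estimate follows Bang's proof of the Denjoy--Carleman theorem \cite{Bang53}. The bilinear example is a continuous-time form of Cover's prediction game \cite{Cov65}. The quadratic example uses a digit coding of the kind introduced by Whitney \cite{Whi35}, and the second-order effect of tangential steps known from the games in \cite{KoS06}.

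\section{Statement of the problem}

\paragraph{Notation.}
Put $\I\df[0,1]$ and $\I^t\df[0,t]$. We write $\res h{\I^t}$ for the restriction of a function $h$, and $\res E{\I^t}$ for the set of restrictions of the members of a set $E$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ denote the Euclidean, uniform and $L^1(\R)$ norms. For $D\subset C(\I,\R^n)$, the set $D_\varepsilon$ consists of all functions at distance at most $\varepsilon$ from $D$. The \emph{grid} of step $\delta=1/N$ has nodes $t_i\df i\delta$ and cells $J_i\df[t_i,t_{i+1})$, $0\le i<N$. The \emph{jet} of a smooth function at a point is the sequence of its derivatives of orders $0,1,2,\dots$ there.

\paragraph{Dynamical system.}
A \emph{system} is an equation
\begin{equation}\label{sys}
\dot x=f(x,u,v),\qquad x(0)=x_0\in\R^n,\qquad u\in P,\quad v\in Q,\quad t\in\I.
\end{equation}
Here $P$ and $Q$ are non-empty compact subsets of Euclidean spaces, $Q$ is convex, and $f$ is continuous. We assume that for some $K\ge1$ and all arguments
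\[
|v|\le K,\qquad|f(x,u,v)|\le K,\qquad|f(x,u,v)-f(x',u,v')|\le K(|x-x'|+|v-v'|).
\]
The four types of systems are defined in \eqref{table}. For a separated system we take $f_2(x,v)=f(x,u_*,v)$ with a fixed $u_*\in P$.

Let $\cV$ be the decomposable set of all Borel functions $v:\I\to Q$. For $v\in\cV$, the \emph{bundle} $\cS(v)$ is the set of motions of \eqref{sys} generated by $v$ and all measurable controls.

\paragraph{Control procedures and retention.}
As in \cite{Ser19}, a \emph{quasistrategy} on a non-empty set $\Omega\subset\cV$ assigns to each $v\in\Omega$ a non-empty set $\alpha(v)\subset\cS(v)$ so that, for all $v,v'\in\Omega$ and $t\in\I$,
\begin{equation}\label{qs}
\res{\cS(v)}{\I^t}=\res{\cS(v')}{\I^t}\quad\Rightarrow\quad\res{\alpha(v)}{\I^t}=\res{\alpha(v')}{\I^t}.
\end{equation}
The premise holds, in particular, if $v=v'$ on $\I^t$.

A set $D\subset C(\I,\R^n)$ is \emph{retainable against} $\Omega$ if some quasistrategy on $\Omega$ has all its values inside $D$. This is the retention problem of \cite{Ser19}, with $D$ the set of paths that satisfy the phase constraints at all times. Every $D$ arises in this way from a constraint on the history at time $1$. The \emph{gain} of $\Omega$ in a given system is
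\[
G(\Omega)\df\inf\{\varepsilon>0\mid D_\varepsilon\text{ is retainable against }\cV\text{ whenever }D\text{ is retainable against }\Omega\}.
\]
A quasistrategy can be restricted to a subset, so $G(\Omega)$ does not increase when $\Omega$ grows. Moreover $G(\Omega)\le2K$, because $\cS$ is itself a quasistrategy and any two motions are within $2K$ of each other.

\paragraph{Smooth disturbances.}
Let $M=(M_k)_{k\ge1}$ with $M_k\in(0,\infty]$, where $M_k=\infty$ means that no bound is imposed. Define $a$ and $H$ by \eqref{aH}, so that $a\le H\le\infty$. We always assume $0<a<\infty$, and we require no other regularity of $M$. Put
\[
\Omega(M)\df\bigl\{\res v\I\ \big|\ v\in C^\infty(\R,Q),\ \|v^{(k)}\|\le M_k\ \ \forall k\ge1\bigr\}.
\]
The problem is to estimate $G(\Omega(M))$ uniformly in $M$.

\section{Quasistrategies that transfer a solution to all disturbances}

\paragraph{From disturbances to bundles.}
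Condition \eqref{qs} allows the controller to observe only the bundle. On $\cV$ this is no loss.

\begin{stat}\label{bundle}
Suppose that motions $x_w\in\cS(w)\cap D$, $w\in\cV$, are given, and that $w=w'$ on $\I^t$ implies $x_w=x_{w'}$ on $\I^t$. Then $D$ is retainable against $\cV$.
\end{stat}

\begin{proof}
Put $\alpha(v)\df\cS(v)\cap\{x_w\mid w\in\cV\}$. This set contains $x_v$ and lies in $D$. Assume the premise of \eqref{qs} and take $x_w\in\alpha(v)$. Let $w'$ equal $w$ on $\I^t$ and $v'$ on $(t,1]$. Then
\[
\res{x_{w'}}{\I^t}=\res{x_w}{\I^t}\in\res{\cS(v')}{\I^t},
\]
and after time $t$ the motion $x_{w'}$ is driven by $v'$. Concatenating controls gives $x_{w'}\in\cS(v')$, hence $x_{w'}\in\alpha(v')$. By symmetry, \eqref{qs} holds.
\end{proof}

\paragraph{A smoothing kernel with two scales.}
The next kernel has a delay of order $H$ but a width of order only $a$.

\begin{stat}\label{kernel}
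Let $H<\infty$, $\Lambda\df15K$ and $T\df7\Lambda H$. There is a probability density $\rho\in C^\infty(\R)$, supported in $[0,2T]$, with
\[
\|\rho^{(k)}\|_1\le M_k/K\quad(k\ge1),\qquad\int|\tau-T|\,\rho(\tau)\,d\tau\le2\Lambda a.
\]
\end{stat}

\begin{proof}
The numbers $d_k\df\max\{b_k,2^{1-k}a\}$ are positive and non-increasing. They satisfy $d_1=a$, $\sum d_k\le3H$ and $d_k^{-k}\le M_k$. Following \cite[\S1.3]{Hor}, let $\chi$ be the convolution of the indicator of $[-4\Lambda H,4\Lambda H]$ with the uniform densities on all the intervals $[-\Lambda d_k,\Lambda d_k]$. Then $0\le\chi\le1$, $\chi=1$ on $[-\Lambda H,\Lambda H]$, and $\chi=0$ outside $[-T,T]$. The derivative of the $k$th density is a measure of total variation $1/(\Lambda d_k)$. Hence $\chi\in C^\infty$ and $\|\chi^{(j)}\|\le(\Lambda d_k)^{-j}$ for $j\le k$.

Let $W(t)\df(\sin y/y)^4$ with $y=t/(\Lambda a)$. This is an entire function of exponential type $4/(\Lambda a)$, so Bernstein's inequality in $L^1$ gives $\|W^{(j)}\|_1\le(4/(\Lambda a))^j\|W\|_1$. From $W\le\min\{1,y^{-4}\}$, $a\le H$ and $\sin^41>1/2$ we get
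\[
\|W\|_1\le3\Lambda a,\qquad\int|t|\,W(t)\,dt\le2(\Lambda a)^2,\qquad Z\df\int W\chi\ge\Lambda a.
\]
Put $\rho(t)\df(W\chi)(t-T)/Z$. The support and moment conditions follow. By Leibniz's formula,
\[
\|\rho^{(k)}\|_1\le3\Bigl(\frac5{\Lambda d_k}\Bigr)^k\le3(3K)^{-k}M_k\le M_k/K.\qedhere
\]
\end{proof}

\begin{theo}\label{upper}
For every system of one of the four types there is a constant $C$, independent of $M$, such that $G(\Omega(M))\le C\min\{1,\varphi\}$, with $\varphi$ given by \eqref{table}.
\end{theo}

\begin{proof}
Below, $C$ denotes constants that depend only on the system. Since $G\le2K$, we may assume that $\varphi$, and hence $a$ and $H$, are small. Let $\alpha$ be a quasistrategy on $\Omega(M)$ with values in $D$. Fix a grid of step $\delta$ and a point $\zeta_*\in Q$.

\emph{The guide.} Given $w\in\cV$, we construct, cell by cell, a motion $x\in\cS(w)$, a step function $\zeta:\R\to Q$ and a guide motion $h$. At time $t_i$ we choose $\zeta$ on $J_i$, with at most $n+1$ intervals of constancy, by one of the rules below. Let $\zeta_i$ equal $\zeta$ on $[0,t_{i+1})$ and $\zeta_*$ elsewhere. By Statement~\ref{kernel} and the convexity of $Q$,
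\[
v_i\df\res{\rho*\zeta_i}\I\in\Omega(M).
\]
Choose $h_0\in\alpha(v_0)$. For $i\ge1$ we have $v_i=v_{i-1}$ on $\I^{t_i}$, since $\rho$ vanishes on the negative half-line. So \eqref{qs} lets us choose $h_i\in\alpha(v_i)$ with $h_i=h_{i-1}$ on $\I^{t_i}$.

Denote the objects of the last step by $\zeta,v,h$. Then $h\in\alpha(v)\subset D$, and $(v,h)=(v_i,h_i)$ on $\I^{t_{i+1}}$. All choices are made by fixed choice functions, and the rules below use only the past and present of $w$. Thus $w\mapsto x$ is non-anticipative in the sense of Statement~\ref{bundle}. It therefore suffices to prove $\|p\|\le C\varphi$ for $p\df x-h$.

Put $r(t)\df|v(t)-\zeta(t-T)|$. The total variation of $\zeta$ is at most $C/\delta$, so
\begin{equation}\label{r}
\int_0^1r(t)\,dt\le\int\rho(\tau)\,\|\zeta(\cdot-\tau)-\zeta(\cdot-T)\|_1\,d\tau\le\frac{Ca}\delta.
\end{equation}

\emph{General and affine systems.} Let $\delta\ge T$ and
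\[
F(x,p)\df\max_{v\in Q}\min_{u\in P}\ip p{f(x,u,v)}.
\]
On $J_i$, let $\zeta$ be a constant maximizer in $F(x(t_i),p(t_i))$. Let the control $u(t)$ minimize $\ip{p(t_i)}{f(x(t_i),u,w(t))}$, selected as a Borel function of $w(t)$.

Take $t\in[0,1)$ and $\tau\in[0,2T]$. The value $\zeta(t-\tau)$ is a maximizer at some node $t_j\in[t-3\delta,t]$. This is also true when $t-\tau<0$, because $p(0)=0$ makes $\zeta_*$ a maximizer at the node $0$. The quantities $\ip{p(t)}{f(x(t),u,v)}$ and $F(x(t),p(t))$ are Lipschitz in $t$, uniformly in fixed $u,v$. Consequently, at time $t$ and for all $u'\in P$,
\begin{equation}\label{shift}
\ip p{f(x,u,w)}\le F(x,p)+C\delta,\qquad\ip p{f(x,u',\zeta(t-\tau))}\ge F(x,p)-C\delta.
\end{equation}
Let $u'$ be a control that generates $h$ under $v$. Then \eqref{shift} with $\tau=T$ gives, almost everywhere,
\[
\frac12\frac d{dt}|p|^2=\ip p{f(x,u,w)-f(h,u',v)}\le C\delta+K|p|^2+K\|p\|\,r(t).
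\]
By Gronwall's inequality and \eqref{r}, $\|p\|^2\le C(\delta+\|p\|a/\delta)$. Hence $\|p\|\le C(\delta^{1/2}+a/\delta)$. Choosing $T+a^{2/3}\le\delta\le2(T+a^{2/3})$ yields $\|p\|\le C(a^{1/3}+H^{1/2})$.

If $f$ is affine in $v$, integrate the second inequality of \eqref{shift} against $\rho(\tau)\,d\tau$. It then holds with $v(t)$ in place of $\zeta(t-\tau)$, so the term containing $r$ disappears. Choosing $T\le\delta\le2T$ yields $\|p\|\le CH^{1/2}$.

\emph{Separated and additive systems.} Put $\zeta=\zeta_*$ on $J_0$. For $i\ge1$, Carath\'eodory's theorem gives a step function $\zeta$ on $J_i$, with at most $n+1$ intervals of constancy, such that
\begin{equation}\label{cara}
\int_{J_i}f_2(x(t_{i-1}),\zeta(s))\,ds=\int_{J_{i-1}}f_2(x(t_{i-1}),w(s))\,ds.
\end{equation}
On $J_i$, use a control $u$ that generates $h_i$ under $v_i$. Then
\[
|p(t)|\le K\int_0^t|p|\,ds+|E(t)|,\qquad E(t)\df\int_0^t\bigl[f_2(x,w)-f_2(x,v)\bigr]\,ds,
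\]
so $\|p\|\le C\|E\|$. We claim that for all $\tau\ge0$ and $t\in\I$
\begin{equation}\label{delay}
\Bigl|\int_0^t\bigl[f_2(x(s),w(s))-f_2(x(s),\zeta(s-\tau))\bigr]\,ds\Bigr|\le C(\delta+\tau).
\end{equation}
To see this, pair the integral of the first term over $J_{i-1}$ with that of the second over $J_i+\tau$, whenever $J_i+\tau\subset[0,t]$. By \eqref{cara}, paired integrals differ by at most $C\delta(\delta+\tau)$. There are at most $1/\delta$ pairs. For each term, the unpaired part of $[0,t]$ has length at most $2\delta+\tau$. This proves \eqref{delay}.

Now \eqref{delay} with $\tau=T$ and \eqref{r} give $\|E\|\le C(\delta+T+a/\delta)$. Take $a^{1/2}\le\delta\le2a^{1/2}$. If $f_2$ is affine in $v$, integrate \eqref{delay} against $\rho(\tau)\,d\tau$ instead. This gives $\|E\|\le C(\delta+T)$, and we take $\delta\le T$.
\end{proof}

\section{Quasistrategies that exploit smoothness}

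\paragraph{Slowness and forecast.}
Let $\cB(M)$ be the set of all $s\in C^\infty(\R,[-1,1])$ with $\|s^{(k)}\|\le M_k$ for $k\ge1$. We use two classical facts. The first is Kolmogorov's inequality on the line \cite{Kol39}: if $0\le i<k<j$ and $s^{(i)},s^{(j)}$ are bounded, then
\[
\|s^{(k)}\|\le2\,\|s^{(i)}\|^{\frac{j-k}{j-i}}\,\|s^{(j)}\|^{\frac{k-i}{j-i}}.
\]
The second is Carleman's inequality \cite[\S1.3]{Hor}: $\sum_k(a_1\cdots a_k)^{1/k}\le e\sum_ka_k$ for $a_k\ge0$.

\begin{stat}\label{bang}
Every $s\in\cB(M)$ satisfies $\|s'\|\le2/a$. If $s,\tilde s\in\cB(M)$ have the same jet at $t_*$, then
\[
|s(t)-\tilde s(t)|\le\min\bigl\{1/2,\ 8\cdot2^{-H/(6a)}\bigr\}\qquad\text{for }0\le t-t_*\le H/80.
\]
In particular, if $H=\infty$, then $s=\tilde s$ on $[t_*,\infty)$.
\end{stat}

\begin{proof}
Put $M_0\df1$, and let $\widehat M$ be the largest logarithmically convex minorant of $(M_k)_{k\ge0}$. Thus $\widehat M_k$ is the infimum of $M_k$ and of the means $M_i^{(j-k)/(j-i)}M_j^{(k-i)/(j-i)}$ with $i<k<j$. We have $\widehat M_0=1$ and $a^{-k}\le\widehat M_k\le b_k^{-k}$, so $\widehat M_1=1/a$. Kolmogorov's inequality gives $\|s^{(k)}\|\le2\widehat M_k$, which proves the first assertion.

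Put $a_k\df\widehat M_{k-1}/\widehat M_k$, with $a_k\df0$ if $\widehat M_k=\infty$. This sequence is non-increasing, $a_1=a$, and $b_k\le(a_1\cdots a_k)^{1/k}$. Hence $H\le e\sum a_k$.

Let $d\df(s-\tilde s)/4$ and $g_k\df2^{-k}|d^{(k)}|/\widehat M_k$, so that $0\le g_k\le2^{-k}$. The function $g\df\sup_{k\ge0}g_k$ is continuous and vanishes at $t_*$. Suppose that $g$ reaches the value $2^{-m}$ after $t_*$. For $l\ge m$, let $\tau_l$ be the first time after $t_*$ at which $g=2^{-l}$. Then $g_k(\tau_l)=2^{-l}$ for some $k\le l$, while $g_k(\tau_{l+1})\le2^{-l-1}$. If $a_{l+1}>0$, the Lipschitz constant of $g_k$ on $[\tau_{l+1},\tau_l]$ is at most
\[
\frac2{a_{k+1}}\max_{[\tau_{l+1},\tau_l]}g_{k+1}\le\frac{2^{1-l}}{a_{l+1}}.
\]
So $\tau_l-\tau_{l+1}\ge a_{l+1}/4$, and this is trivial if $a_{l+1}=0$. Summing over $l\ge m$ and using $|s-\tilde s|=4g_0$, we obtain
\begin{equation}\label{bangm}
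|s(t)-\tilde s(t)|\le2^{2-m}\qquad\text{for }0\le t-t_*\le\tfrac14\textstyle\sum_{k>m}a_k.
\end{equation}
If $H=\infty$, let $m\to\infty$. Now let $H<\infty$. For $m=\lfloor H/(6a)\rfloor$, the interval in \eqref{bangm} has length at least $(H/e-H/6)/4\ge H/80$. This gives the bound $8\cdot2^{-H/(6a)}$.

Finally, put $X\df\max\{a/8,\frac14\sum_{k>3}a_k\}$. The first assertion and \eqref{bangm} with $m=3$ give $|s-\tilde s|\le1/2$ on $[t_*,t_*+X]$. Since $\sum a_k\le3a+4X\le28X$, we have $X\ge H/(28e)\ge H/80$.
\end{proof}

In the rest of this section, unless another grid is named, we use the grid with $N\df\lceil\max\{4,80/H\}\rceil$. Its step satisfies
\begin{equation}\label{delta}
\min\{1,H\}/81\le\delta\le\min\{1/4,\,H/80\}.
\end{equation}
For every node, and every jet at that node realized in $\cB(M)$, fix one function of $\cB(M)$ with this jet. The function fixed for the jet of $s$ at $t_i$ is called the \emph{forecast} $\tilde s$ of $s$ on $J_i$. Statement~\ref{bang} bounds its error on $J_i$. The forecast is determined by $\res s{\I^t}$ whenever $t\ge t_i$ and $t>0$.

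\paragraph{Scheme of the examples.}
In all four examples $x_0=0$, and for $t>0$ the set $\res{\cS(v)}{\I^t}$ determines a continuous $v$ on $\I^t$. So a control rule defines a quasistrategy on $\Omega(M)$ as soon as, for each $t>0$, its motion on $\I^t$ depends only on $\res v{\I^t}$. At $t=0$ condition \eqref{qs} holds automatically.

Call a $2$-Lipschitz function $\Gamma$ of the final state a \emph{test} if, for every quasistrategy $\alpha$ on $\cV$, the infimum of $\Gamma$ over all motions of $\alpha$ is at most $0$. For a test, the definition of the gain gives
\begin{equation}\label{test}
\{\Gamma\ge g\}\text{ is retainable against }\Omega\quad\Rightarrow\quad G(\Omega)\ge g/2.
\end{equation}
To verify that $\Gamma$ is a test, we may let the disturbance use any feedback $V:\R^n\to Q$ on an auxiliary grid of step $\delta'$ with nodes $t_i'$. Indeed, for every quasistrategy $\alpha$ on $\cV$ there are $v\in\cV$ and $h\in\alpha(v)$ with $v=V(h(t_i'))$ on each $(t_i',t_{i+1}']$. They are obtained by changing $v$ after one node at a time and using \eqref{qs} to keep the motion unchanged up to that node.

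\paragraph{An additive system.}
Consider
\begin{equation}\label{ex1}
\dot x=u+v,\qquad|u|\le2,\quad|v|\le1.
\end{equation}
The largest motion of a bundle determines $v$. Let $V(x)=-1$ for $x\ge0$ and $V(x)=1$ for $x<0$. This feedback gives $|x(t_{i+1}')|\le\max\{|x(t_i')|+\delta',3\delta'\}$, so $|x(1)|\le1+2\delta'$. Hence $\Gamma=|x(1)|-1$ is a test.

For $v\in\Omega(M)$, choose $\sigma\in\{\pm1\}$ from the forecast so that $\sigma\int_{J_0}\tilde v\ge0$, and put $u\equiv2\sigma$. Then $\sigma x(1)\ge2-\delta/2-(1-\delta)=1+\delta/2$. By \eqref{test} and \eqref{delta},
\begin{equation}\label{low1}
G(\Omega(M))\ge\delta/4\ge\min\{1,H\}/324.
\end{equation}

\paragraph{A separated system.}
Add to \eqref{ex1} the equations of a standard chattering problem:
\begin{equation}\label{ex2}
\dot x=u+v,\qquad\dot y=v,\qquad\dot z=1-v^2+\min\{|y|,1\},\qquad|u|\le2,\quad|v|\le1.
\end{equation}
Estimate \eqref{low1} remains valid. The function $z(1)$ is also a test, because $v$ can alternate rapidly between $1$ and $-1$.

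Let $v\in\Omega(M)$, and take the grid of step $\lambda\df1/\lceil a^{-1/2}\rceil$, so that $\lambda^2\le a$. If $|v|\ge1/2$ throughout a cell, then $y$ is monotone there with speed at least $1/2$, and the integral of $|y|$ over the cell is at least $\lambda^2/8$. Otherwise $\|v'\|\le2/a$ shows that $|v|\le3/4$ on a subinterval of the cell of length $\min\{\lambda,a/8\}\ge\lambda^2/8$. Since $|y|\le1$, in either case $z$ grows by at least $\lambda^2/20$ on the cell. So every motion has $z(1)\ge\lambda/20$, and
\begin{equation}\label{low2}
G(\Omega(M))\ge\lambda/40\ge\min\{1,a^{1/2}\}/80.
\end{equation}

\paragraph{An affine system.}
Consider
\begin{equation}\label{ex3}
\dot y=u,\qquad\dot z=-uv,\qquad|u|\le1,\quad|v|\le1.
\end{equation}
The motion with $y(t)=t$ determines $v$. Put $\psi(y)\df(|y|^2+\varepsilon^2)^{1/2}$. Its gradient has norm at most $1$ and Lipschitz constant $1/\varepsilon$. Under the feedback $V=\psi'(y)$ we have $\frac d{dt}(z+\psi(y))\le\delta'/\varepsilon$, so
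\begin{equation}\label{psi}
z(1)+|y(1)|\le\varepsilon+\delta'/\varepsilon.
\end{equation}
Hence $\Gamma=z(1)+|y(1)|$ is a test.

Assume that
\begin{equation}\label{side}
H\ge54\,a\log_2(2+1/H),
\end{equation}
and put $\theta\df\delta^{1/2}\le1/2$. By Statement~\ref{bang} and \eqref{delta}, the forecast error is at most
\[
8(2+1/H)^{-9}\le\min\{1,H\}^{1/2}/36\le\theta/4.
\]
The two numbers $y(t_i)/\theta\pm\theta$ differ by $2\theta$. So at time $t_i$ we can choose one of them, say $\xi$, with $\int_{J_i}|\xi-\tilde v|\ge\theta\delta=\theta^3$. On $J_i$ use $u=\operatorname{sgn}(\xi-v(t))$. If $|y|$ reaches $\theta$, use $u=0$ from then on.

Put $\Psi\df z+y^2/(2\theta)$ and $\Delta\df y(t)-y(t_i)$. For $t\in[t_i,t_{i+1}]$, up to the stopping time,
\[
\Psi(t)-\Psi(t_i)=\int_{t_i}^t|\xi-v|\mp\theta\Delta+\frac{\Delta^2}{2\theta}\ge\int_{t_i}^t|\xi-v|-\frac{\theta^3}2.
\]
Thus a complete cell increases $\Psi$ by at least $\theta^3/4$, and an incomplete one decreases it by at most $\theta^3/2$. If $|y|$ never reaches $\theta$, then $\Gamma\ge\Psi(1)\ge N\theta^3/4=\theta/4$. If it does, then $\Gamma=\Psi(1)+\theta/2\ge\theta/2-\theta^3/2\ge\theta/4$. So, under \eqref{side},
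\begin{equation}\label{low3}
G(\Omega(M))\ge\theta/8\ge\min\{1,H^{1/2}\}/72.
\end{equation}

\paragraph{A quadratic system.}
In \eqref{ex3} the disturbance neutralizes the functional $z+\xi y$ by playing $v=\xi$. Small changes of $v$ are enough for it, which is why the controller needed an accurate forecast. We now build a system in which the neutralizing value must jump, at every scale of changes in $\xi$.

Let $B$ be the closed unit disc in $\R^2$. For $k\ge2$ and $j\in\mathbb Z/2^k\mathbb Z$ put
\[
\eta_k\df2^{-k-2},\qquad\theta_k\df2\pi\,2^{-k}=8\pi\eta_k,\qquad\xi_{k,j}\df\bigl(\tfrac12-2^{-k}\bigr)(\cos j\theta_k,\ \sin j\theta_k).
\]
Let $B_{k,j}$ be the closed disc with centre $\xi_{k,j}$ and radius $\eta_k$. These discs are pairwise disjoint: centres with the same $k$ are at least $2^{-k}$ apart, and centres with indices $k<k'$ are at least $2^{-k-1}$ apart. Define $\varsigma:B\to\{\pm1\}$ by $\varsigma\df-(-1)^j$ on $B_{k,j}$ and $\varsigma\df1$ elsewhere.

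For each $\xi\in B$ fix an expansion $\xi=\sum_{i\ge1}2^{-i}\epsilon_i$ with $\epsilon_i\in\{\pm1\}^2$, and put
\[
\kappa(\xi)\df3\sum_{m\ge0}(2/5)^m(\epsilon_{3m+1},\epsilon_{3m+2},\epsilon_{3m+3})\in[-5,5]^6,\qquad\nu(\xi)\df(\kappa(\xi),\varsigma(\xi)).
\]
Suppose that the expansions of $\xi$ and $\xi'$ first differ in the triple with index $m$. Then $|\xi-\xi'|\le2\sqrt2\cdot8^{-m}$, while $|\kappa(\xi)-\kappa(\xi')|\ge6(2/5)^m(1-2/3)=2(2/5)^m$. Since $4/25>1/8$,
\begin{equation}\label{code}
|\xi-\xi'|\le|\nu(\xi)-\nu(\xi')|^2\qquad\forall\,\xi,\xi'\in B.
\end{equation}

Let $Q\df[-5,5]^6\times[-1,1]$, and let $s$ denote the last coordinate of $v\in Q$. The system has state $(y,z,\bar x)\in\R^2\times\R\times\R^7$ and equations
\begin{equation}\label{ex4}
\dot y=u_1,\qquad\dot z=u_2+\ip{u_3}v-|v|^2,\qquad\dot{\bar x}=v.
\end{equation}
The last equation serves only to make the bundle determine $v$. The set $P$ consists of all $(u_1,u_2,u_3)\in\R^2\times\R\times\R^7$ with $|u_1|\le1$, $|u_2|\le200$, $|u_3|\le200$ and
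\begin{equation}\label{P}
\ip{u_1}\xi+u_2+\ip{u_3}{\nu(\xi)}-|\nu(\xi)|^2\le0\qquad\forall\,\xi\in B.
\end{equation}
It is convex and compact. For each $v\in Q$ it contains the control $u^0(v)\df(0,-|v|^2,2v)$, which keeps $y$ and $z$ constant.

By \eqref{P}, the feedback $V=\nu(\nabla\psi(y))$ gives $\frac d{dt}(z+\psi(y))\le\delta'/\varepsilon$. So \eqref{psi} holds again, and $\Gamma=z(1)+|y(1)|$ is a test.

The greatest rate at which the controller can increase $z+\ip\xi y$ is
\[
R(\xi,v)\df\max_{u\in P}\bigl(\ip{u_1}\xi+u_2+\ip{u_3}v-|v|^2\bigr).
\]

\begin{stat}\label{rate}
For all $k\ge2$, all $j$ and all $v\in Q$ we have $R(\xi_{k,j},v)\ge0$. Moreover,
\[
|s|\le\tfrac12\ \Rightarrow\ R(\xi_{k,j},v)\ge\tfrac14,\qquad\qquad(-1)^js\ge-\tfrac12\ \Rightarrow\ R(\xi_{k,j},v)\ge\tfrac12\eta_k.
\]
\end{stat}

\begin{proof}
Suppose that $|u_1|\le1$, $|\beta|\le1$, $v_0\in Q$, and $\ip{u_1}\xi+\beta\le|\nu(\xi)-v_0|^2$ for all $\xi\in B$. Since $|v_0|^2\le151$, the control $(u_1,\beta-|v_0|^2,2v_0)$ belongs to $P$. Therefore
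\begin{equation}\label{piece}
R(\xi_{k,j},v)\ge\ip{u_1}{\xi_{k,j}}+\beta-|v-v_0|^2.
\end{equation}
Let $\Delta$ be the distance from $v$ to $\nu(B)$. Taking $u_1=0$, $\beta=\min\{1,\Delta^2\}$ and $v_0=v$ gives $R(\xi_{k,j},v)\ge\min\{1,\Delta^2\}$. This proves non-negativity. It also proves the first implication, because $\Delta\ge1-|s|$, and it proves the second when $\Delta^2\ge\eta_k/2$.

It remains to treat the case where $(-1)^js\ge-1/2$ and $|v-\nu(\xi')|^2<\eta_k/2$ for some $\xi'\in B$. Then $|s-\varsigma(\xi')|<1/2$, so $\varsigma(\xi')=(-1)^j$ and $\xi'\notin B_{k,j}$. Take
\[
u_1=\frac{\xi_{k,j}-\xi'}{|\xi_{k,j}-\xi'|},\qquad\beta=-\ip{u_1}{\xi'},\qquad v_0=\nu(\xi').
\]
This choice is allowed by \eqref{code}. Now \eqref{piece} gives $R(\xi_{k,j},v)\ge|\xi_{k,j}-\xi'|-\eta_k/2\ge\eta_k/2$.
\end{proof}

A \emph{sign rule} assigns to each $v\in\Omega(M)$ a right-continuous function $\sigma:\I\to\{\pm1\}$ with finitely many jumps, so that for $t>0$ the restriction $\res\sigma{\I^t}$ depends only on $\res v{\I^t}$. Let $m(t)$ be the number of jumps in $(0,t]$. Let $\mu_1(t)$ and $\mu_2(t)$ be the measures of the subsets of $[0,t]$ on which $\sigma s\ge-1/2$ and $|s|\le1/2$, respectively.

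\begin{stat}\label{sign}
Let $\eta=\eta_k$ for some $k\ge2$. Suppose that a sign rule satisfies
\begin{equation}\label{rule}
\max\Bigl\{\frac\eta2\,\mu_1(t),\ \frac14\,\mu_2(t)\Bigr\}-160\,\eta^3m(t)\ge\frac{\eta t}8-\frac\eta{16}
\end{equation}
for all $t\in\I$ and $v\in\Omega(M)$. Then $G(\Omega(M))\ge\eta/32$ in system \eqref{ex4}.
\end{stat}

\begin{proof}
The controller keeps an index $j=j(t)$ with $(-1)^j=\sigma(t)$, starting from $0$ or $1$. At each jump of $\sigma$ it passes to whichever of $j\pm1$ gives the larger value of $\ip{\xi_{k,j\pm1}}y$, taking $j+1$ in case of a tie. It applies a control attaining $R(\xi_{k,j},v(t))$, selected as a Borel function of $v(t)$. Let $t_*$ be the first time at which $|y|=\eta$, with $t_*\df1$ if there is none. After $t_*$ the controller applies $u^0(v(t))$. These rules define a quasistrategy.

Put $\Phi\df z+\ip{\xi_{k,j}}y$. Before $t_*$ and between jumps, $\dot\Phi=R(\xi_{k,j},v)$. Since $\xi_{k,j+1}+\xi_{k,j-1}=2\cos\theta_k\cdot\xi_{k,j}$, a jump decreases $\Phi$ by at most
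\[
(1-\cos\theta_k)\,|\xi_{k,j}|\,|y|\le\frac{\theta_k^2}2\cdot\frac12\cdot\eta=16\pi^2\eta^3\le160\,\eta^3.
\]
Statement~\ref{rate} and \eqref{rule} give $\Phi(t_*)\ge\eta t_*/8-\eta/16$. Since $|\xi_{k,j}|\le1/2$, we have $\Gamma\ge\Phi(t_*)+|y(t_*)|/2$. Either $t_*=1$ or $|y(t_*)|=\eta$, and in both cases $\Gamma\ge\eta/16$. Apply \eqref{test}.
\end{proof}

\begin{theo}\label{lower}
There is an absolute constant $c>0$ such that, for every sequence $M$ with $0<a<\infty$,
\begin{align*}
G(\Omega(M))&\ge c\min\{1,\ a^{1/3}+H^{1/2}\}&&\text{in the quadratic system \eqref{ex4}},\\
G(\Omega(M))&\ge c\min\{1,\ a^{1/2}+H\}&&\text{in the separated system \eqref{ex2}},\\
G(\Omega(M))&\ge c\min\{1,\ H\}&&\text{in the additive system \eqref{ex1}}.
\end{align*}
If $M$ also satisfies \eqref{side}, then $G(\Omega(M))\ge c\min\{1,H^{1/2}\}$ in the affine system \eqref{ex3}.
\end{theo}

\begin{proof}
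By \eqref{low1}, \eqref{low2} and \eqref{low3}, only system \eqref{ex4} remains. The last coordinate $s$ of any $v\in\Omega(M)$ is the restriction of a function in $\cB(M)$. We apply Statement~\ref{sign} to two sign rules.

\emph{A rule that uses slowness.} Put $\sigma(0)=1$ if $s(0)\ge0$ and $\sigma(0)=-1$ otherwise. Change the sign whenever $\sigma s$ reaches $-1/2$. Then $\mu_1(t)=t$. Before each jump, and after the previous one, $\sigma s$ crosses the interval $[-1/2,0]$. By Statement~\ref{bang} this takes time at least $a/4$. So there are finitely many jumps, and $\mu_2(t)\ge am(t)/4$. A maximum is at least the mean, so the left side of \eqref{rule} is at least
\[
\frac{\eta t}4+\Bigl(\frac a{32}-160\,\eta^3\Bigr)m(t).
\]
Thus \eqref{rule} holds whenever $\eta\le a^{1/3}/20$.

\emph{A rule that uses the forecast.} On each cell $J_i$ choose a constant $\sigma$, depending only on the forecast $\tilde s$, such that $\sigma\tilde s\ge0$ on at least half of the cell. Keep the last value at $t=1$. The forecast error is at most $1/2$, so $\mu_1(t)\ge(t-\delta)/2$. Also $m(t)\le t/\delta$. Since $\delta\le1/4$, the left side of \eqref{rule} is at least
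\[
\frac{\eta t}4-\frac\eta{16}-\frac{160\,\eta^3t}\delta.
\]
Thus \eqref{rule} holds whenever $\eta\le\delta^{1/2}/36$.

The available values of $\eta$ are $1/16,1/32,1/64,\dots$. Take the largest one that does not exceed $\max\{a^{1/3}/20,\ \delta^{1/2}/36\}$. Statement~\ref{sign} and \eqref{delta} complete the proof.
\end{proof}

So the orders in Theorem~\ref{upper} cannot be improved for general, separated or additive systems. In the general case this remains so for polynomial right-hand sides that are independent of the state and affine in the control, with $P$ convex. The affine row of Theorem~\ref{upper} shows that the degree $2$ in $v$ in \eqref{ex4} cannot be lowered. The exact order for affine systems when \eqref{side} fails is not determined here.

\section{Denjoy--Carleman classes and Gevrey balls}

\paragraph{When non-decomposability changes nothing.}
The Denjoy--Carleman class of $M$ is
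\[
\Omega\{M\}\df\bigcup_{L\ge1}\Omega\bigl((L^kM_k)_{k\ge1}\bigr).
\]
The equality $H=\infty$ is the classical condition for its quasi-analyticity \cite[\S1.3]{Hor}.

\begin{cor}\label{dc}
Let $H<\infty$ and $\Omega\{M\}\subset\Omega\subset\cV$. Then $G(\Omega)=0$ in every system. If, in addition, all sets $f(x,P,v)$ are convex, then a closed set is retainable against $\Omega$ if and only if it is retainable against $\cV$. If $H=\infty$, both conclusions fail for $\Omega=\Omega\{M\}$ in system \eqref{ex1}.
\end{cor}

\begin{proof}
Replacing $M_k$ by $L^kM_k$ divides $a$ and $H$ by $L$. So for $H<\infty$, Theorem~\ref{upper} gives $G(\Omega)=0$.

If the sets $f(x,P,v)$ are convex, each bundle is compact by Filippov's theorem. Let $D$ be closed and retainable against $\Omega$. For $\varepsilon>0$, let $\alpha_\varepsilon$ be the pointwise union of all quasistrategies on $\cV$ with values in $D_\varepsilon$. There is at least one, and the union is again a quasistrategy. On subsets of a compact bundle, restriction to $\I^t$ commutes with closure. So the pointwise closure of $\alpha_\varepsilon$ is also such a quasistrategy, and the sets $\alpha_\varepsilon(v)$ are compact. They decrease as $\varepsilon\downarrow0$. Restriction commutes with nested intersections of compact sets, so $\bigcap_\varepsilon\alpha_\varepsilon(v)$ defines a quasistrategy on $\cV$ with values in $D$. The converse follows by restricting a quasistrategy to $\Omega$.

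If $H=\infty$, Statement~\ref{bang} shows that in \eqref{ex1} the jet at $0$ determines $v\in\Omega\{M\}$. The controller can then take $u\equiv2\sigma$ with $\sigma\int_0^1v\ge0$. This retains the closed set $\{|x(1)|\ge2\}$. Since $|x(1)|-1$ is a test, this set is not retainable against $\cV$, and $G(\Omega\{M\})>0$.
\end{proof}

In particular, for closed constraints and convex sets $f(x,P,v)$, the criterion of \cite{Ser19} gives the same answer at the initial position for continuous disturbances as for all measurable ones. For constant disturbances the last argument applies, and the answers differ.

\paragraph{Which of the two times dominates.}
Suppose that only one derivative is bounded: $M_m=L^m$, and $M_k=\infty$ for $k\ne m$. Then $a=1/L$ and $H=m/L$. The worst-case gain has order
\[
\min\bigl\{1,\ L^{-1/3}+(m/L)^{1/2}\bigr\},
\]
uniformly in $m$ and $L$. For large $L$, the order of the derivative therefore starts to matter at $m\asymp L^{1/3}$. A similar transition occurs for the balls of a fixed Gevrey space.

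\begin{cor}\label{gevrey}
Fix $\gamma>1$ and let $M_k=L\,(k!)^\gamma$. As $L\to\infty$, the gain in every system of a given type is $O((\ln L)^{-\varkappa})$, and this order is attained by the corresponding system of Theorem~\ref{lower}, where
\[
\begin{array}{c|c|c|c|c}
\text{type}&\text{general}&\text{affine}&\text{separated}&\text{additive}\\ \hline
\varkappa&\min\{(\gamma-1)/2,\ \gamma/3\}&(\gamma-1)/2&\min\{\gamma-1,\ \gamma/2\}&\gamma-1
\end{array}
\]
\end{cor}

\begin{proof}
Let $\ell\df\ln L\ge1$. The constants in $\asymp$ below depend only on $\gamma$. Since $j/e\le(j!)^{1/j}\le j$, we have $M_j^{-1/j}\asymp e^{-\ell/j}j^{-\gamma}$. For $j\ge k$, the last expression is at most $k^{-\gamma}$ and at most a constant times $\ell^{-\gamma}$. Evaluating it at $j=\max\{k,\lceil\ell\rceil\}$ gives the matching lower bound, so $b_k\asymp\max\{k,\ell\}^{-\gamma}$. Hence $a\asymp\ell^{-\gamma}$ and $H\asymp\ell^{1-\gamma}$, and \eqref{side} holds for large $L$. Apply Theorems~\ref{upper} and~\ref{lower}.
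\end{proof}

Thus, for general systems, the worst-case gain on Gevrey balls comes from forecasting the disturbance when $\gamma<3$ and from its slowness when $\gamma>3$. For separated systems the change occurs at $\gamma=2$.

\end{document}
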